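\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\osc}{osc}

\title{Fewer Subproblems per Bellman Update in Interval Markov Decision
Processes with Continuous Action-Spaces,\\ with Matching Query Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delimpaltadakis, Lahijanian, Mazo and Laurenti reduced the max-min Bellman
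update of an $n$-state interval Markov decision process with continuous
actions to $n$ maximization problems, and asked whether some can be skipped.
We show that, for an error of $\eps$ times the range of the value vector, at
most $1+7B$ of them are needed, where
\[
B=\min\Big\{n,\ \frac{\min(1,W)}{\eps},\ \sqrt{\frac{(d+1)\ln(1+W)}{\eps}}\Big\}.
\]
Here $W$ is the largest total width of the intervals and $d$ is the affine
dimension of the set of width vectors. For affine bounds on a polytope, $d$ is
at most the dimension of the action, and the whole update takes $O(1+B)$
linear programs. For arbitrary continuous bounds, we give a stopping criterion
that solves at most $(\ln2+o(1))/\eps$ of the problems, whatever $n$ is.
We prove matching lower bounds for algorithms that access the action set only
through convex programs. In this model, the order $1+B$ is optimal for affine
bounds in every action dimension $d\ge2$. The constant $\ln2$ is optimal for
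deterministic algorithms when the model size is unrestricted. An exact
deterministic update needs $n$ programs in the worst case, already for planar
actions.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Contributions}
An interval Markov decision process (IMDP) specifies each transition
probability only up to an interval \cite{givan}. When the intervals vary with
a continuous action, the model is called a caIMDP, and every Bellman update is
a max-min problem whose inner feasible set depends on the outer variable. The
main theorem of Delimpaltadakis, Lahijanian, Mazo and Laurenti
\cite[Theorem 3.2]{dlml} replaces this problem by $n$ maximizations over the
action set, one per state. In important cases these are linear or convex
programs. A sweep over all states then takes $n^2$ programs, which is
expensive for fine abstractions of stochastic systems. The authors ask whether
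a stopping criterion can avoid some of them \cite[Remark 3]{dlml}.

We determine how many programs an update needs. Errors are measured relative
to the range of the value vector.
\begin{enumerate}
\item For every caIMDP, at most $1+7B$ of the $n$ objectives approximate the
worst-case value of \emph{every action} to within $\eps$
(Theorem~\ref{thm:main}). The case $\eps=0$ is the theorem of \cite{dlml}.
For $\eps>0$, the count is bounded independently of $n$. For affine bounds on
a polytope in $\R^d$, an $\eps$-optimal action is found with
$O(1+\sqrt{d\ln n/\eps})$ linear programs, including those used to select the
objectives.
\item We give a stopping criterion that is valid for every caIMDP, also at
$\eps=0$, and requires no extra optimization. For $\eps>0$, it leads to at most
$(\ln2)/\eps+2/\sqrt\eps+5$ problems (Theorem~\ref{thm:sweep}).
\item Both counts are optimal when the action set is accessed through convex
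programs (Theorem~\ref{thm:lower}). For affine bounds and action dimension at
least two, the first is optimal up to an absolute constant, jointly in
$n,d,W,\eps$. The second has the optimal leading constant among deterministic
algorithms for models of unrestricted size. In the same model, no exact
deterministic method saves even one program in the worst case. Moreover, the
square-root saving in fixed dimension fails for concave lower and convex upper
bounds.
\end{enumerate}
The lower bounds concern this query model. They are not running-time bounds
for explicitly described action sets.

\subsection{Related work}
For a fixed action, the worst distribution is given by the ordering procedure
of Givan, Leach and Dean \cite{givan}. The closest follow-up to \cite{dlml} is
by Jafarpour and Coogan \cite{jc}, who give a closed form with an
action-dependent index and study relaxations of the action space. Theorem
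4.2(ii) of their arXiv version asserts that the Bellman objective is concave
when the lower bounds are concave and the upper bounds convex. This would make
one convex program sufficient, but the argument treats the index as fixed, and
Section~\ref{sec:ex} gives a two-state counterexample. Recent strongly
polynomial algorithms at fixed discount \cite{asadi,zy} concern robust MDPs
with finitely many actions. We know of no earlier bound below $n$ on the
number of subproblems for a caIMDP update.

Several of our tools have precedents. Optimizing over a scalar dual threshold
is familiar from \cite{bs,ru}, and placing it on a uniform grid is a standard
step. Skipping candidates by upper bounds is in the spirit of \cite{shubert}.
Lemma~\ref{lem:volume} is a relative of the bounds on sums of online
sensitivities and Lewis weights in \cite{braverman,wy}. Its proof uses the
classical characteristic function of a cone \cite[Chapter I]{fk}.
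Lemma~\ref{lem:hide} adapts hiding sets \cite{kw} and the midpoint argument of
\cite{lvz} to programs with several copies of the action; see \cite{cdf} for a
related question on disjunctive formulations. The hard instances use low-rank
approximations of the identity obtained from codes, as in \cite{alon}, and
Assouad's embedding theorem \cite{assouad}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and
$\osc(V)=\max_iV_i-\min_iV_i$. Vector inequalities are componentwise, and
$\mathbf1$ is the all-ones vector. For a convex set $\A$, let
$\cone(\A)=\{(\lambda,\lambda a):\lambda\ge0,\ a\in\A\}$.

\section{Continuous-Action Interval Markov Decision Processes}
\subsection{The model and its Bellman update}
A caIMDP has a set $\Q$ of $n$ states, a nonempty compact action set
$\A\subset\R^{n_\A}$, a reward $R:\Q\to\R_{\ge0}$, and bounds
$0\le\check P(q,a,q')\le\hat P(q,a,q')\le1$ that are continuous in $a$. The
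set $\Gamma_{q,a}$ of distributions between these bounds is assumed nonempty.
For a horizon $N$ and a factor $\gamma\ge0$, the optimal worst-case reward is
the function $V_0$ given by \cite[Proposition 2.4]{dlml}
\begin{equation}\label{eq:vi}
V_N=R,\qquad
V_{k-1}(q)=R(q)+\gamma\max_{a\in\A}\min_{p\in\Gamma_{q,a}}p^\top V_k .
\end{equation}

Fix $q$ and $k$. If $V_k$ is constant, every action is optimal. Otherwise we
sort it in \emph{ascending} order and rescale it affinely to
\[
0=v_1\le v_2\le\dots\le v_n=1 .
\]
Let $\ell_i(a)$ and $u_i(a)$ be the lower and upper bounds for the $i$-th
successor. The update asks for
\[
F^\star=\max_{a\in\A}F(a),\qquad
F(a)=\min\{p^\top v:\ \ell(a)\le p\le u(a),\ \mathbf1^\top p=1\}.
\]
An action $a\in\A$ is \emph{$\eps$-optimal} if $F(a)\ge F^\star-\eps$.

\subsection{The known decomposition and its parameters}
For $t\in[0,1]$, define
\[
g(a,t)=t+\sum_i(v_i-t)_+\,\ell_i(a)-\sum_i(t-v_i)_+\,u_i(a),
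\qquad f_j(a)=g(a,v_j).
\]
The theorem of \cite{dlml} states that $F^\star=\max_{j\in[n]}h_j$, where
\begin{equation}\label{eq:mp}\tag{MP$_j$}
h_j=\max_{a\in\A}f_j(a).
\end{equation}
In the \emph{linear case}, $\A$ is a polytope and $\ell,u$ are affine, so
\eqref{eq:mp} is a linear program (LP). In the \emph{concave/convex case},
$\A$ is convex, each $\ell_i$ is concave and each $u_i$ is convex, so
\eqref{eq:mp} is a convex program. We assume throughout that programs are
solved exactly.

Let $w(a)=u(a)-\ell(a)$. The \emph{total width} is
$W=\max_{a\in\A}\mathbf1^\top w(a)\le n$. The \emph{width dimension} $d$ is
the dimension of the affine hull of $\{w(a):a\in\A\}$. Both are defined for
every caIMDP, and $d\le n_\A$ in the linear case. Put
\[
y_j(a)=1+\sum_{i\le j}w_i(a),\qquad
B(n,d,W,\eps)=\min\Big\{n,\frac{\min(1,W)}{\eps},
\sqrt{\frac{(d+1)\ln(1+W)}{\eps}}\Big\}.
\]
When $\eps=0$, terms with $\eps$ in a denominator are omitted from minima.

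\section{Value iteration with fewer subproblems}
We first select a small set of objectives that serves all actions. We then
give a rule for skipping problems while they are being solved, and finally
show that neither result can be substantially improved.

\subsection{Decomposing the update into $O(1+B)$ max problems}
\begin{definition}
A set $J\subseteq[n]$ is an \emph{$\eps$-cover} if
\[
F(a)-\eps\le\max_{j\in J}f_j(a)\le F(a)\qquad\text{for all }a\in\A .
\]
\end{definition}
Given an $\eps$-cover, solve \eqref{eq:mp} for $j\in J$. A maximizer of the
problem with the largest value is $\eps$-optimal.

Algorithm~\ref{alg:cover} represents a block of consecutive indices by its
first member. It does so when the block has a short range of values, or when
it adds little to the cumulative width of every action. Otherwise it splits
the block.

\begin{algorithm}[ht]
\caption{$\mathrm{Cover}(j,k)$}\label{alg:cover}
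\begin{algorithmic}[1]
\STATE $\delta\gets v_k-v_j$
\STATE if $\delta\min(1,W)\le\eps$, return $\{j\}$
\STATE if $\max_{a\in\A}\big[2\delta\,(y_k(a)-y_j(a))-\eps\,y_j(a)\big]\le0$,
return $\{j\}$
\STATE $m\gets$ the largest index with $v_m\le(v_j+v_k)/2$
\STATE return $\mathrm{Cover}(j,m)\cup\mathrm{Cover}(m+1,k)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every caIMDP and every $\eps\ge0$, the set $J=\mathrm{Cover}(1,n)$ is an
$\eps$-cover with
\[
|J|\le\min\Big\{n,\ 1+\frac{2\min(1,W)}{\eps},\
1+7\sqrt{\frac{(d+1)\ln(1+W)}{\eps}}\Big\}\le1+7B(n,d,W,\eps).
\]
Line 3 is executed at most $2|J|-1$ times.
\end{theorem}
\begin{proof}See Section~\ref{sec:pmain}.\end{proof}

\begin{corollary}\label{cor:lp}
In the linear case, an $\eps$-optimal action can be computed with at most
$3+21B(n,n_\A,W,\eps)$ LPs, each with feasible set $\A$.
\end{corollary}
\begin{proof}
One LP gives $W$, at most $2|J|-1$ perform the tests, and $|J|$ solve the
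selected problems. Also $d\le n_\A$.
\end{proof}
After sorting, prefix sums give the coefficients of all $f_j$ and $y_j$ in
$O(n\,n_\A)$ operations.

\begin{remark}
Outside the linear case, line 3 need not be a convex program. The next
subsection avoids such tests.
\end{remark}

\subsection{A stopping criterion for arbitrary bounds}
For $v_k>v_j$, define
\[
U_{jk}=\min\Big\{h_j\frac{v_k}{v_j},\ 1-(1-h_j)\frac{1-v_k}{1-v_j}\Big\},
\]
omitting the first term if $v_j=0$. This number is available as soon as
\eqref{eq:mp} has been solved. In Algorithm~\ref{alg:sweep}, $b$ is the
largest $h_j$ found so far, and no problem is solved twice.

\begin{algorithm}[ht]
\caption{Sweep with skipping}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE if $\eps>0$, group the indices $i$ by $\lfloor v_i/\sqrt\eps\rfloor$
and solve the first problem of each group
\STATE $j\gets1$
\STATE solve \eqref{eq:mp} and update $b$
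\STATE if some $k$ has $v_k>v_j$ and $U_{jk}>b+\eps$, set $j$ to the least
such $k$ and go to line 3
\STATE return a maximizer of a solved problem with value $b$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
For every caIMDP, $h_k\le U_{jk}$ whenever $v_k>v_j$. For every $\eps\ge0$,
Algorithm~\ref{alg:sweep} returns an $\eps$-optimal action. It solves at most
$n$ problems and, if $\eps>0$, at most
\[
\frac{\ln2}{\eps}+\frac2{\sqrt\eps}+5 .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:psweep}.\end{proof}

In particular, an \emph{exact} computation may stop as soon as $v_j>0$ and
$h_j\le b\,v_j$. This is a criterion of the kind requested in
\cite[Remark 3]{dlml}.

\subsection{Can fewer programs suffice?}
Counting programs alone would be meaningless, since all $n$ problems can be
stacked into one program with $n$ copies of the action variable. We therefore
count copies, and allow them to be rescaled as in disjunctive programming.

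\begin{definition}[Query model]\label{def:query}
The algorithm knows $v$, a compact convex set $D\subset\R^{n_\A}$, and the
functions $\ell,u$ on $D$. It accesses the compact convex action set
$\A\subseteq D$ through a solver. A \emph{query of cost $m$} consists of a
compact convex set $Z\subset(\R^{1+n_\A})^m$ and an upper semicontinuous
concave function $\Phi:Z\to\R$. The solver returns a maximizer of $\Phi$ on
$Z\cap\cone(\A)^m$, or reports infeasibility. Queries may be adaptive, and
other computation is free. The algorithm must output an $\eps$-optimal action,
however the solver breaks ties. A randomized algorithm must succeed with
probability at least $2/3$ and is charged its expected cost.
\end{definition}

Each LP in Corollary~\ref{cor:lp} is a query of cost one. So is each
\eqref{eq:mp} when the bounds are concave/convex on $D$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ for which the following
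worst-case lower bounds hold for deterministic algorithms in the query model.
\begin{enumerate}
\item[(a)] Let $\eps=0$ and let $v$ be any vector with $n\ge2$ distinct
entries. Linear instances with $n_\A=2$ require cost $n$.
\item[(b)] Let $n,d\ge2$, $0<W\le n$ and $\eps>0$. Linear instances with $n$
states, $n_\A=d$ and total width at most $W$ require cost
$c\,(1+B(n,d,W,\eps))$.
\item[(c)] Let $0<\eps\le1/20$. Linear instances with sufficiently large $n$
and $n_\A$ require cost $(\ln2)/\eps-7$.
\item[(d)] Let $\eps>0$ be sufficiently small. Concave/convex instances with
$n_\A=d_0$ and $O(\eps^{-2})$ states require cost $c/\eps$.
\end{enumerate}
For randomized algorithms, the same bounds hold after division by $3$.
\end{theorem}
\begin{proof}See Sections~\ref{sec:phide}--\ref{sec:plower}.\end{proof}

\begin{corollary}
In the query model, the worst-case cost of the linear case with $n_\A=d\ge2$
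and total width at most $W$ is $\Theta(1+B(n,d,W,\eps))$, with absolute
constants. When $n$ and $n_\A$ are unrestricted, the deterministic worst-case
cost is $(\ln2+o(1))/\eps$ as $\eps\to0$, in both the linear and the
concave/convex case.
\end{corollary}

The condition $d\ge2$ is necessary: in the linear case with $n_\A=1$, it
suffices to find the two endpoints of $\A$. Part (d) separates the two
tractable cases, because linear instances of that size cost only
$O(\sqrt{\ln(1/\eps)/\eps})$.

\section{Examples}\label{sec:ex}
\paragraph{Size of the saving.}
The following numbers evaluate our bounds; they are not experimental results.
Take a linear model with $n=10^6$, $n_\A=3$ and $W=0.1$. For $\eps=10^{-3}$,
Theorem~\ref{thm:main} retains at most $137$ of the million problems, and the
update takes at most $411$ LPs in total. For $\eps=10^{-5}$, it retains at most
$1367$. Without any assumption on the widths or the dimension,
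Theorem~\ref{thm:sweep} solves at most $761$ problems at $\eps=10^{-3}$.

\paragraph{Failure of concavity.}
Let $v=(0,1)$, $\A=[0,1]$, $\ell(a)=(0,a)$ and $u(a)=(a,1)$. A distribution is
feasible exactly when $p_2\ge a$ and $p_2\ge1-a$. Hence $F(a)=\max(a,1-a)$,
which is not concave although all bounds are affine.

\section{Discussion: consequences for control synthesis}
The errors of individual updates accumulate in the usual way. Run
\eqref{eq:vi} with $\eps$-optimal actions, store the exact worst-case value of
each chosen action, and call the resulting vectors $\tilde V_k$.

\begin{proposition}\label{prop:vi}
The chosen actions form a Markov policy whose worst-case reward is
$\tilde V_0$. With $H=\sum_{i=0}^N\gamma^i$,
\[
0\le V_0(q)-\tilde V_0(q)\le\eps H^2\osc(R)\qquad\text{for all }q\in\Q.
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:pvi}.\end{proof}

For a fixed horizon, factor $\gamma$, reward range and target error, a sweep
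therefore takes $O(n)$ maximization problems instead of $n^2$.

In an abstraction, a natural tolerance is a fraction $\theta>0$ of the width
$W$. With $\eps=\theta W>0$, Theorem~\ref{thm:main} gives
$|J|\le1+\min\{2/\theta,\,7\sqrt{(d+1)/\theta}\}$, however fine the partition
is. Since a cover is accurate at every action, it also remains valid after
restricting $\A$ or adding an action-dependent reward to the objective.

\section{Conclusion}
An update with relative error $\eps$ needs only $O(1+B)$ of the $n$ problems
of \cite{dlml}. In the query model, this order is optimal for the linear case
with at least two action variables. Exact updates admit a stopping criterion,
but no criterion in that model improves their deterministic worst case. We
leave open the joint dependence on $n$ and $n_\A$ in the concave/convex case,
and whether work can be shared between successive updates.

\section{Technical proofs}
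\subsection{The loss from a smaller threshold}
For $0\le j\le n$, put $s_j(a)=\sum_{i\le j}u_i(a)+\sum_{i>j}\ell_i(a)$. Then
\[
s_j=s_0+y_j-1,\qquad 0\le s_0\le s_1\le\dots\le s_n,\qquad s_0\le1\le s_n .
\]
The \emph{pivot} of $a$ is the least $j^*\ge1$ with $s_{j^*}(a)\ge1$. The
function $g(a,\cdot)$ is continuous and has slope $1-s_j(a)$ on
$(v_j,v_{j+1})$, so it is concave. The first assertion below is the pointwise
form of the result of \cite{dlml}; see also \cite{givan,jc}.

\begin{lemma}\label{lem:pivot}
We have $F(a)=f_{j^*}(a)=\max_{t\in[0,1]}g(a,t)$. If $j<j^*\le k$, then
$y_j(a)<2$ and
\begin{equation}\label{eq:loss}
F(a)-f_j(a)\le(v_k-v_j)\min\{1,\ y_k(a)-y_j(a)\}.
\end{equation}
\end{lemma}
\begin{proof}
Every feasible $p$ satisfies $p^\top v=t+\sum_ip_i(v_i-t)\ge g(a,t)$. Choose
$p_i=u_i$ for $i<j^*$ and $p_i=\ell_i$ for $i>j^*$, and assign the remaining
mass to $j^*$. This is feasible because $s_{j^*-1}\le1\le s_{j^*}$, and it
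gives equality at $t=v_{j^*}$.

If $j<j^*\le k$, then $s_j<1\le s_k$, so $y_j\le1+s_j<2$. Concavity gives
$f_{j^*}-f_j\le(v_{j^*}-v_j)(1-s_j)$. Finally, $1-s_j$ is at most $1$ and at
most $s_k-s_j=y_k-y_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}
The cumulative width can grow substantially on only a few blocks, even if a
different action is used for each block.

\begin{lemma}\label{lem:volume}
Let $[j_1,k_1],\dots,[j_m,k_m]$ be disjoint blocks of indices, and let
$a_1,\dots,a_m\in\A$. Then
\[
\sum_{i=1}^m\ln\frac{y_{k_i}(a_i)}{y_{j_i}(a_i)}\le(d+1)\ln(1+W).
\]
\end{lemma}
\begin{proof}
Let $\mathcal C\subset\R^{1+n}$ be the convex cone generated by the vectors
$(1,w(a))$, $a\in\A$. It is closed, and its span has dimension $d+1$. Its
points satisfy $x\ge0$ and $x_1+\dots+x_n\le Wx_0$. Put $Y_j(x)=x_0+\dots+x_j$
and
\[
I_j=\int_{\mathcal C}e^{-Y_j(x)}\,dx\in(0,\infty),
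\]
using Lebesgue measure on the span. The sequence $I_j$ is nonincreasing. Since
$Y_n\le(1+W)Y_0$ on $\mathcal C$, rescaling $x$ gives
$I_n\ge(1+W)^{-(d+1)}I_0$.

Fix $j\le k$ and $a\in\A$, and let $x^*=(1,w(a))$. We have
$\mathcal C+x^*\subseteq\mathcal C$, and $x_0\ge0$ on $\mathcal C$. Hence a
line parallel to $x^*$ that meets $\mathcal C$ does so in a half-line
$\{z+rx^*:r\ge0\}$ with $z\in\mathcal C$. On this half-line,
\[
\int_0^\infty e^{-Y_k(z+rx^*)}dr=\frac{e^{-Y_k(z)}}{y_k(a)}
\le\frac{e^{-Y_j(z)}}{y_k(a)}
=\frac{y_j(a)}{y_k(a)}\int_0^\infty e^{-Y_j(z+rx^*)}dr .
\]
Fubini's theorem yields $y_k(a)/y_j(a)\le I_j/I_k$. The blocks are disjoint,
so the sum in the statement is at most $\ln(I_0/I_n)\le(d+1)\ln(1+W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A block is split only if $\delta>0$. Both parts are then nonempty and have
value range at most $\delta/2$. Thus the recursion is a finite binary tree
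whose leaves partition $[n]$. It has $|J|\le n$ leaves and $2|J|-1$ nodes.

\emph{Accuracy.} Let the pivot of $a$ lie in the leaf $[j,k]$. If the pivot is
$j$, then $f_j(a)=F(a)$. Otherwise \eqref{eq:loss} applies. If the leaf was
accepted in line 2, the loss is at most $\delta\min(1,W)\le\eps$. If it was
accepted in line 3, the loss is at most
$\delta(y_k(a)-y_j(a))\le\eps y_j(a)/2\le\eps$. The inequality $f_j\le F$ holds
by Lemma~\ref{lem:pivot}.

\emph{Size.} Let $\eps>0$, and let $m_r\le2^r$ be the number of blocks split
at depth $r$. Then $|J|=1+\sum_rm_r$. A block split at depth $r$ has
$\delta\le2^{-r}$ and fails line 2, so
\begin{equation}\label{eq:depth}
2^r<\min(1,W)/\eps .
\end{equation}
Summing $2^r$ over these depths gives $\sum_rm_r\le2\min(1,W)/\eps$.

Such a block also fails line 3, so some action satisfies
\[
\frac{y_k(a)}{y_j(a)}>1+\frac{\eps}{2\delta}\ge1+\eps2^{r-1}.
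\]
By \eqref{eq:depth}, $\eps2^{r-1}<1/2$, and hence
$\ln(1+\eps2^{r-1})\ge\eps2^r/3$. Blocks of equal depth are disjoint.
Lemma~\ref{lem:volume} therefore gives $m_r\le T2^{-r}$, where
$T=3(d+1)\ln(1+W)/\eps$. Splitting the sum at $2^r=\sqrt T$,
\[
\sum_rm_r\le\sum_{r\ge0}\min\{2^r,T2^{-r}\}\le4\sqrt T
\le7\sqrt{(d+1)\ln(1+W)/\eps}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sweep}}\label{sec:psweep}
\begin{proof}
\emph{Correctness.} For $0<t<1$,
\begin{align*}
\frac{g(a,t)}t&=1+\sum_i\Big(\frac{v_i}t-1\Big)_+\ell_i
-\sum_i\Big(1-\frac{v_i}t\Big)_+u_i,\\
\frac{1-g(a,t)}{1-t}&=1-\sum_i\Big(1-\frac{1-v_i}{1-t}\Big)_+\ell_i
+\sum_i\Big(\frac{1-v_i}{1-t}-1\Big)_+u_i .
\end{align*}
The first expression is nonincreasing in $t$ and the second is nondecreasing.
Compare them at $v_j$ and $v_k$, use continuity at the endpoints, and maximize
over $a$. This gives $h_k\le U_{jk}$. A skipped index thus has
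$h_k\le b+\eps$, or has the same objective as a solved one. The returned action
satisfies $F(a)\ge b\ge F^\star-\eps$.

\emph{Count.} Let $\eps>0$. By \eqref{eq:loss}, line 1 solves the problems of
a $\sqrt\eps$-cover, and there are at most $1+1/\sqrt\eps$ of them. Also
$h_1\ge0$. At every execution of line 4 we therefore have
\[
\max\{0,\ h_j,\ F^\star-\sqrt\eps\}\le b\le F^\star .
\]
Let $t=v_j<\tau=v_k$ be consecutive values visited in line 3, so that
$U_{jk}>b+\eps$. We draw three conclusions.

First, $U_{jk}\le h_j+\tau-t$. Use the first term of $U_{jk}$ if $h_j<t$, and
the second otherwise. Hence $\tau-t>\eps$.

Second, if $t>0$, then $b\tau/t>b+\eps$. Thus $t/\tau<1-\eps/(b+\eps)$ and
\[
\ln\frac\tau t>\frac{\eps}{F^\star+\eps}.
\]

Third, $(1-b)(1-\tau)/(1-t)<1-b-\eps$. Thus $1-b>\eps$ and, if $\tau<1$,
\[
\ln\frac{1-t}{1-\tau}>\frac\eps{1-b}\ge\frac\eps{1-F^\star+\sqrt\eps}.
\]

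Put $\alpha=\min(1,F^\star+\eps)$ and $\beta=\min(1,1-F^\star+\sqrt\eps)$, so
that $\alpha+\beta\ge1$. By the second conclusion, at most
$1+\alpha\ln(1/\alpha)/\eps$ visited values lie in $(\alpha,1]$. By the third,
at most $1+\beta\ln(1/\beta)/\eps$ lie in $[0,1-\beta)$. The remaining interval
has length at most $\eps+\sqrt\eps$, so by the first it contains at most
$2+1/\sqrt\eps$. Finally,
\[
\alpha\ln\frac1\alpha+\beta\ln\frac1\beta
\le(\alpha+\beta)\ln\frac2{\alpha+\beta}\le\ln2,
\]
by concavity and because $s\ln(2/s)$ decreases for $s\ge1$. Adding the problems
of line 1 gives the stated bound.
\end{proof}

\subsection{Hiding actions from convex programs}\label{sec:phide}
Given points $a_1,\dots,a_K$ with $K\ge2$, and weights $\omega_k>0$, set
\[
\A_0=\conv\Big\{\frac{\omega_ja_j+\omega_ka_k}{\omega_j+\omega_k}:j\ne k\Big\},
\qquad \A_k=\conv(\A_0\cup\{a_k\}),
\]
and let $D=\conv\{a_1,\dots,a_K\}$. The weights are equal unless stated
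otherwise.

\begin{lemma}\label{lem:hide}
Suppose that $F(a_k)>\eps+\max_{\A_0}F$ for all $k$. On the instances
$\A_0,\dots,\A_K$, every deterministic algorithm has worst-case cost at least
$K$, and every randomized algorithm at least $K/3$.
\end{lemma}
\begin{proof}
Say that a query \emph{detects} $k$ if its optimal value for $\A_k$ exceeds its
optimal value for $\A_0$. An infeasible query has value $-\infty$. We claim
that a query of cost $m$ detects at most $m$ indices.

Suppose that it detects $m+1$ indices. Put $\hat a_k=\omega_k(1,a_k)$, so that
$\hat a_j+\hat a_k\in\cone(\A_0)$ for $j\ne k$. For each detected $k$, choose a
maximizer $x^k$ for $\A_k$. Its $i$-th copy has the form
\[
z^{k,i}+\lambda_{ki}\hat a_k,\qquad z^{k,i}\in\cone(\A_0),\quad\lambda_{ki}\ge0 .
\]
The $m+1$ vectors $\lambda_k\in\R^m$ are linearly dependent. Choose $\zeta$
with $\sum_k\zeta_k\lambda_k=0$ and $\sum_k|\zeta_k|=1$, and let
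$\bar x=\sum_k|\zeta_k|x^k\in Z$.

Fix a copy $i$ and write $\pi_k=|\zeta_k|\lambda_{ki}$. The $\pi_k$ with
$\zeta_k>0$ and those with $\zeta_k<0$ have the same sum $S$. If $S=0$, all
$\pi_k$ vanish. Otherwise,
\[
\sum_k\pi_k\hat a_k=\sum_{\zeta_j>0}\ \sum_{\zeta_k<0}
\frac{\pi_j\pi_k}{S}(\hat a_j+\hat a_k)\in\cone(\A_0).
\]
So $\bar x$ is feasible for $\A_0$. By concavity, $\Phi(\bar x)$ exceeds the
optimal value for $\A_0$. This contradiction proves the claim.

Fix the solver's answers for $\A_0$, and let it give the same answer for $\A_k$
whenever the query does not detect $k$. Let $E_k$ be the event that the run on
$\A_0$ detects $k$. Outside $E_k$, the runs on $\A_0$ and $\A_k$ coincide when
they use the same random bits. A correct output for $\A_0$ belongs to $\A_0$,
and is therefore wrong for $\A_k$. Thus $E_k$ must occur for a deterministic
algorithm, and $\Pr(E_k)\ge2/3-1/3$ for a randomized one. By the claim, the
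cost on $\A_0$ is at least the number of events $E_k$ that occur.
\end{proof}

For affine bounds, $F=\max_jf_j$ is convex, so its maximum on $\A_0$ is
attained at a generating point. It also suffices to check that the bounds are
valid at $a_1,\dots,a_K$. We will use the following consequence. Suppose that
the bounds are affine, the weights are equal, $\sigma>0$, and
\begin{equation}\label{eq:tent}
F(a_k)=\tfrac12,\qquad g(a_k,t)\le\tfrac12-\sigma|t-t_k|\quad(0\le t\le1),
\qquad|t_j-t_k|\ge\Delta\quad(j\ne k).
\end{equation}
Averaging the inequalities for $a_j$ and $a_k$ gives
\begin{equation}\label{eq:gap}
\max_{\A_0}F\le\tfrac12-\sigma\Delta/2 .
\end{equation}

\subsection{Nearly triangular matrices of low rank}
The next lemma supplies the factor $d\ln(1+W)$ in the lower bound. It also
controls the size of the entries, which will determine the number of states.

\begin{lemma}\label{lem:matrix}
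For every integer $r\ge1$ and real $X\ge1$, there is a nonnegative square
matrix $M$ of order $\Lambda_0\ge r\ln(1+X)/32$ and rank at most $r$ such that:
\begin{enumerate}
\item[(i)] $M_{kk}=1$, $\sum_{i<k}M_{ki}\le1$ and $\sum_iM_{ki}\le X$ for every
$k$;
\item[(ii)] its largest entry $\beta$ satisfies $\beta=1$ or
$\beta\Lambda_0\le X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\lfloor(\log_2X)/5\rfloor$ and $p=2^L$. Then $p^5\le X$ and
$\ln(1+X)\le(5L+6)\ln2\le8\max(1,L)$. It suffices to obtain order at least
$r\max(1,L)/4$. If $L=0$, take the identity of order $r$.

Let $L\ge1$, and let $C$ be the $L\times L$ matrix $C_{ki}=2^{i-k}$. It has
rank one and unit diagonal. In each row, the entries left of the diagonal sum
to less than $1$, and all entries sum to less than $p$.

If $r<2p^3$, take the block-diagonal matrix with $r$ copies of $C$. Its order
is $rL$, and $\beta\Lambda_0\le(p/2)(2p^3)L\le p^5\le X$.

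Now let $r\ge2p^3$. Index a matrix $G$ by the $p^3$ polynomials of degree at
most two over the field with $p$ elements. Let $G_{xy}$ be the fraction of
field elements at which $x$ and $y$ agree. Then $G_{xx}=1$ and
$0\le G_{xy}\le2/p$ for $x\ne y$. The matrix $pG$ is the Gram matrix of the
indicator vectors of the graphs of the polynomials, so its rank is at most
$p^2$. Thus
\[
E=I-G+(2/p)\mathbf1\mathbf1^\top
\]
has entries in $[0,2/p]$, and $E-I$ has rank at most $p^2+1$. Let $C^+$ be the
strictly upper triangular part of $C$, and put
\[
C'=C\otimes I+C^+\otimes(E-I).
\]
Its block $(k,i)$ is $2^{i-k}I$ for $i\le k$ and $2^{i-k}E$ for $i>k$. Hence all
its entries lie in $[0,1]$, its diagonal entries are $1$, and the entries left
of the diagonal in any row sum to less than $1$. Its order is $Lp^3\le X$,
which bounds the row sums. Its rank is at most $p^3+L(p^2+1)\le2p^3$. The
block-diagonal matrix with $\lfloor r/(2p^3)\rfloor$ copies of $C'$ has rank at
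most $r$ and order at least $rL/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:plower}
Below, $\bot$ and $\top$ are states of values $0$ and $1$. A \emph{level} is a
group of states with a common value. The \emph{free mass} is
$1-\mathbf1^\top\ell$.

\begin{proof}[Proof of (a)]
Let $\mu=1/(4n)$. For an action $(x',x)\in\R^2$, put $\ell_1=x'$, $\ell_n=x$,
$\ell_i=0$ otherwise, and $u_i=\ell_i+\mu$ for all $i$. For $k\in[n]$, let
$e_k=\mu(\sum_{i<k}v_i+v_k/2)$, and define $a_k$ by
\[
x=\tfrac12-e_k,\qquad x'=\tfrac12+e_k-(k-\tfrac12)\mu .
\]
Since $0\le e_k\le(k-\frac12)\mu<\frac14$, both coordinates lie in $[1/4,1/2]$.
Moreover $s_j(a_k)=1+(j-k+\frac12)\mu$. The bounds are therefore valid, the
pivot is $k$, and $F(a_k)=x+e_k=1/2$. The slopes $1-s_j$ show that
\eqref{eq:tent} holds with $t_k=v_k$, $\sigma=\mu/2$ and
$\Delta=\min_j(v_{j+1}-v_j)>0$. Apply \eqref{eq:gap} and Lemma~\ref{lem:hide}
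with $K=n$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $B=B(n,d,W,\eps)$ and $K_0=\lfloor B/200\rfloor$. Two different singleton
action sets with constant bounds $\ell=u$ force cost at least $1$, or $1/3$
with randomization. This settles the case $K_0<4$, so assume $K_0\ge4$.

\emph{Parameters.} Put $\mu=\min(1,W)/2$ and $X=\max(1,W/4)$. Then
\[
2\mu X\le W,\qquad X\le n/4,\qquad\mu\ln(1+X)\ge\tfrac18\ln(1+W).
\]
For the last inequality, use $\ln(1+W)\le W$ if $W\le1$, and $1+W\le(1+X)^4$
otherwise. Apply Lemma~\ref{lem:matrix} with $r=d-1\ge(d+1)/3$. It gives
$\Lambda_0$ and $\beta$ with
\begin{equation}\label{eq:lam}
\mu\Lambda_0\ge(d+1)\ln(1+W)/768 .
\end{equation}
Let $M$ now denote the leading principal submatrix of order
$\Lambda=\min(\Lambda_0,K_0)$. Put $S=\lfloor K_0/\Lambda\rfloor$ and
$K=S\Lambda$, so that $K_0/2\le K\le K_0$.

\emph{States and bounds.} Create a level $(i,m)$ for each $i\in[\Lambda]$ and
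$m\in[2S]$. It has value $t_{i,m}=(2S(i-1)+m)/(2K)$ and contains
$\nu=\lceil\beta/(2S)\rceil$ states. By Lemma~\ref{lem:matrix}(ii), the number
of states, including $\bot$ and $\top$, is at most $2+2K+X\le n$. Add states
with bounds $[0,0]$ to reach $n$.

An action is a pair $(x,z)$ with $x\in\R$ and $z$ in the row space of $M$.
Choosing a basis identifies it with a point of $\R^d$. Set $\ell=u=x$ at $\top$
and $\ell=u=1-\mu-x$ at $\bot$. Each state of level $(i,m)$ has $\ell=0$ and
$u=z_i/(2S\nu)$. The bounds are affine, and the free mass is $\mu$.

\emph{Hidden actions.} For each of the $K$ pairs $(k,m)$ with $k\in[\Lambda]$
and $S<m\le2S$, take
\[
z=\theta\,(M_{k1},\dots,M_{k\Lambda}),\qquad
\theta=\mu\Big/\Big(\sum_{i<k}M_{ki}+\frac{m-1/2}{2S}\Big).
\]
The denominator lies in $[1/2,2]$, so $\mu/2\le\theta\le2\mu\le1$. Hence every
upper bound in a level is at most $1$, and the total width is at most
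$2\mu X\le W$.

The upper bounds of the levels preceding $(k,m)$ sum to $\mu-\theta/(4S)$.
Including level $(k,m)$, they sum to $\mu+\theta/(4S)$. The free mass can thus
be allocated, and its least contribution to $p^\top v$ is a number
$e\in[0,\mu]$ independent of $x$. Choose $x=1/2-e$. Then $0\le x\le1-\mu$, the
bounds are valid, and $F=1/2$.

The slope of $g$ is at least $\theta/(4S)$ to the left of $t_{k,m}$, and at
most $-\theta/(4S)$ to its right. So \eqref{eq:tent} holds with
$\sigma=\mu/(8S)$ and $\Delta=1/(2K)$. The gap in \eqref{eq:gap} is
\[
\frac{\sigma\Delta}2=\frac{\mu\Lambda}{32K^2}
\ge\min\Big\{\frac{\mu}{32K_0},\frac{\mu\Lambda_0}{32K_0^2}\Big\}
\ge\eps\min\Big\{\frac{200}{64},\frac{200^2}{32\cdot768}\Big\}>\eps,
\]
where we used $K_0\le B/200$ and \eqref{eq:lam}. Lemma~\ref{lem:hide} gives cost
at least $K\ge K_0/2=\Omega(1+B)$.
\end{proof}

\begin{proof}[Proof of (c)]
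Let $K=\lceil(\ln2)/\eps\rceil-7\ge7$, and put $\sigma(t)=1/(2\max(t,1-t))$.
Since $\int_0^1\sigma=\ln2$, we can choose $0=t_0<t_1<\dots<t_K=1$ with
$\int_{t_{k-1}}^{t_k}\sigma=(\ln2)/K$. We have $\sigma\ge1/2$, and $\ln\sigma$
is $2$-Lipschitz. On $[t_{k-1},t_k]$ it follows that
$\sigma\le e^{3/K}\sigma(t_k)\le(1+6/K)\sigma(t_k)$. Therefore
\begin{equation}\label{eq:step}
\sigma(t_k)(t_k-t_{k-1})\ge\frac{\ln2}{K+6}>\eps .
\end{equation}

Fix a large integer $\rho$. For $k\in[K]$, level $k$ has value $t_k$ and
contains $\nu_k=2\rho^{K-k}$ states. Let $a_k$ be the $k$-th unit vector of
$\R^K$. We specify the bounds at these points and extend them linearly. At
$a_k$, the states of level $k$ have bounds $[0,1]$. A mass $1-\sigma(t_k)$ is
fixed, with $\ell=u$, at $\top$ if $t_k\le1/2$ and at $\bot$ otherwise. All
other bounds are $[0,0]$. The free mass $\sigma(t_k)$ goes to level $k$, and in
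both cases $F(a_k)=1/2$.

Use the weights $\omega_k=1/\nu_k$. For $j<k$, the corresponding generator of
$\A_0$ is $\lambda a_j+(1-\lambda)a_k$, where
$\lambda=\nu_k/(\nu_j+\nu_k)\le1/\rho$. At this action, the upper bounds of
level $j$ sum to $\lambda\nu_j\ge\nu_k/2\ge1$. All free mass can therefore be
placed at level $j$, which gives
\[
F\le\tfrac12-(1-\lambda)\sigma(t_k)(t_k-t_j).
\]
By \eqref{eq:step}, this is less than $1/2-\eps$ for large $\rho$. Since $F$ is
convex, Lemma~\ref{lem:hide} applies.
\end{proof}

\begin{proof}[Proof of (d)]
Assouad's theorem \cite{assouad} states that, for a doubling metric space with
metric $\varrho$ and for $0<\alpha<1$, the metric $\varrho^\alpha$ has a
bi-Lipschitz embedding in some Euclidean space. Apply it to $[0,1]$ with
$\alpha=1/2$ and rescale. We obtain absolute constants $d_1$ and
$\kappa\in(0,1]$, and a map $\xi:[0,1]\to\R^{d_1}$, with
\[
\kappa|s-t|\le\|\xi(s)-\xi(t)\|^2\le|s-t| .
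\]
Let $d_0=d_1+2$, $K=\lceil\kappa/(12\eps)\rceil-1$, $\delta=\kappa/(6K)$ and
$t_k=k/K$. For small $\eps$ we have $K\ge2$, and $\delta/2>\eps$. Write actions
as $a=(x,z,\zeta)\in\R\times\R^{d_1}\times\R$, and define
\[
a_k=(t_k,\ \xi(t_k),\ \|\xi(t_k)\|^2),\qquad
\varphi_s(a)=\zeta-2\xi(s)^\top z+\|\xi(s)\|^2 .
\]
The function $\varphi_s$ is affine, and
$\varphi_s(a_k)=\|\xi(s)-\xi(t_k)\|^2$.

Give $\bot$ the bounds $\ell=u=x/2$, and give $\top$ the bounds $\ell=(1-x)/2$
and $u=1$. For each multiple $s$ of $\delta$ in $[0,1]$, create a level of value
$s$ with $\lceil2/\delta\rceil$ states. Their lower bounds are zero. Their upper
bounds are equal to one another and sum to
\[
\Psi_s(a)=\big(s-x+\varphi_s(a)\big)_+/\delta .
\]
On $D$ we have $\Psi_s\le2/\delta$, so the bounds are valid. The lower bounds
are affine, the upper bounds are convex, the free mass is $1/2$, and there are
$O(\eps^{-2})$ states.

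If $s\le t_k$, then $\Psi_s(a_k)=0$. At $a_k$, the free mass must therefore go
to values at least $t_k$, and $F(a_k)\ge(1-t_k)/2+t_k/2=1/2$.

At the midpoint of $a_j$ and $a_k$, where $j\ne k$, we have
$\varphi_s\ge\kappa|t_j-t_k|/2\ge3\delta$. Hence $\varphi_s\ge3\delta$ on
$\A_0$, for every $s$. Let $a\in\A_0$. Since $x\ge1/K\ge2\delta$, there is a
level $s\in[x-2\delta,x-\delta]$, and it has $\Psi_s(a)\ge1$. Placing all free
mass there gives
\[
F(a)\le(1-x)/2+s/2\le1/2-\delta/2<1/2-\eps .
\]
Lemma~\ref{lem:hide} gives cost at least $K=\Omega(1/\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vi}}\label{sec:pvi}
\begin{proof}
The recursion for $\tilde V_k$ is the worst-case evaluation of the chosen
policy, and $\tilde V_k\le V_k$ by monotonicity. Since
$\osc(\tilde V_{k-1})\le\osc(R)+\gamma\osc(\tilde V_k)$, we have
$\osc(\tilde V_k)\le H\osc(R)$ for all $k$. The max-min operator is
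nonexpansive in the supremum norm, so
\[
\|V_{k-1}-\tilde V_{k-1}\|_\infty
\le\gamma\|V_k-\tilde V_k\|_\infty+\gamma\eps H\osc(R).
\]
Iterate from $\tilde V_N=V_N$ and use $\sum_{i=1}^N\gamma^i\le H$.
\end{proof}

\end{document}
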